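\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\TTPp}{TTP$^+$}
\newcommand{\Z}{\mathbb{Z}}

\title{A Parity Gap for the Traveling Tournament Problem\\ and Better Approximations with Two Byes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Traveling Tournament Problem (TTP-$k$), an even number $n$ of teams play a double round-robin in $2n-2$ days, with at most $k$ home games or away games in a row, and the total travel is to be minimized. We show that the absence of idle days can account for a constant fraction of the travel. For $k=n-1$ and teams evenly spaced on a cycle of length $n$, every schedule on $2n-2$ days costs at least $(4/3-o(1))n^2$, whereas $2n$ days allow a cost of $(5/4)n^2$. Thus the independent lower bound, which equals $n^2$ here, is not asymptotically tight. Moreover, an odd league needs $2n$ days anyway, so adding one team can lower the optimum by a constant fraction.

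We then give approximation algorithms for the metric problem on $2n$ days, for $n$ of either parity. For $k=n-1$, a ratio of $\alpha$ for metric TSP yields a ratio of $\max\{\alpha,5/4\}+\varepsilon$, which is currently below $3/2$. The two problems have the same approximation threshold unless TSP has a ratio below $5/4$. For every $k\geq 4$ we obtain a ratio of $11/5+\varepsilon$, and $2+\varepsilon$ if also $k\geq n/2$.
\end{abstract}

\section{Introduction}
The traveling tournament problem (TTP-$k$) was posed by Easton, Nemhauser and Trick~\cite{ENT} and has become a central benchmark in sports scheduling; see~\cite{overview} for a recent survey. Each of $n$ teams must visit every other team once, and a team plays at most one game per day. A day on which a team does not play is a \emph{bye}. The goal is to minimize the total distance traveled, subject to the following rules. All three rules refer to the sequence of games of a team with its byes deleted, so a bye never helps to satisfy them.

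\medskip
\noindent\textbf{The rules of the tournament}
\begin{itemize}
\item \emph{No-repeat}: Consecutive games of a team have different opponents.
\item \emph{Direct-traveling}: A team starts and ends the season at home, and goes straight from the venue of each game to the venue of the next.
\item \emph{Bounded-by-$k$}: No team has more than $k$ home games, or more than $k$ away games, in a row.
\end{itemize}

In TTP-$k$, the number $n$ is even and the season has $2n-2$ days, so there are no byes. We write \TTPp-$k$ for the problem in which $n$ is arbitrary and the season has $2n$ days, so every team has two byes. For odd $n$ this is the shortest possible season. For even $n$ it is the time-relaxed problem of Bao and Trick~\cite{BT} with two spare days. Throughout, $k$ is part of the input, and the distances are symmetric and satisfy the triangle inequality. The case $k=n-1$ is called \emph{unconstrained}.

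TTP-$k$ is APX-hard for $k=n-1$~\cite{BCC} and for fixed $k\geq3$~\cite{ZXapx}. Its approximation algorithms are analyzed against the \emph{independent lower bound}, in which every team chooses its best trips without regard to the others, or against relaxations of that bound. For $k=2$ the bound is within a factor of $1+O(1/n)$ of the optimum. Known strengthenings count the legs that a schedule must contain; for example, there are always at least $n^2+n/2-1$ of them~\cite{UR}. We refer to~\cite{overview} for these results. We know of no earlier family of instances on which the optimum was shown to exceed the independent lower bound by a constant factor as $n$ grows.

Approximation algorithms for small $k$ can be found in~\cite{YIMM,ZXX}. For arbitrary $k$, Zhao and Xiao~\cite{ZX5} corrected and improved the work of Westphal and Noparlik~\cite{WN}, obtaining a ratio of $5$, and $4$ when $k\geq n/2$. Inserting their recent tour construction for vehicle routing~\cite{ZXvrp} into the same schedule gives $2+5k/n$. For $k=n-1$, Imahori, Matsui and Miyashiro~\cite{IMM} obtained $2.75$, and $2.25$ if an optimal tour is given. For even $n$, all these ratios carry over to \TTPp-$k$, and we know of no better ones for that problem when $k$ is large. The schedules in~\cite{WN,ZX5,IMM} rotate $n-1$ teams around one fixed team, and the games of the fixed team cause much of the loss when $k$ is of order $n$. One might take this loss for a defect of the construction.

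In this paper, we show that no construction can avoid such a loss. Without byes, every venue holds zero or two teams on each day, so the moves made in one night form an Eulerian graph. On the unconstrained circular instances of~\cite{ENT}, this forces a cost of at least $4/3-o(1)$ times the independent lower bound (Theorem~\ref{thm:lower}). With two byes, $5/4$ times the bound is achievable on every unconstrained instance. Hence two spare days, or one more team, can save a constant fraction of all travel (Corollary~\ref{cor:gap}).

Once this obstruction is removed, the unconstrained problem is essentially the traveling salesman problem (TSP). An $\alpha$-approximation for metric TSP gives a ratio of $\max\{\alpha,5/4\}+\varepsilon$ for \TTPp-$(n-1)$, and there is a converse reduction that loses only $\varepsilon$ (Theorem~\ref{thm:tsp}). For \TTPp-$k$ with any $k\geq4$, we obtain $11/5+\varepsilon$. This drops to $2+\varepsilon$ if $k\geq n/2$, if $k$ divides $n$, or if $n/k$ is large (Theorem~\ref{thm:allk}). The main tool is a tour whose approximation error is not charged on any inscribed polygon with a bounded number of vertices. The saving offsets the trips home that the schedule adds to the tour. These ratios need the season of $2n$ days; we do not improve the approximation ratio for $2n-2$ days.

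Section~\ref{sec:alg} presents the algorithm and proves its feasibility. Section~\ref{sec:analysis} analyzes its quality. Section~\ref{sec:lower} proves the lower bound, whose proof can be read on its own. Section~\ref{sec:conclusion} lists some open questions, and Appendix~\ref{app} proves the version of the tour bound of~\cite{ZXvrp} that we use.

\section{The Algorithm}\label{sec:alg}
Let $V$ be the set of teams, with $n=|V|\geq4$. We identify a team with its venue. Distances $d(x,y)$ are nonnegative rationals, and $d(F)$ is the total length of a walk or an edge multiset $F$. Put
\[
s(u)=\sum_{v\in V}d(u,v),\qquad \Delta=\sum_{u\in V}s(u),\qquad \mu=\Delta/n^2,\qquad \lambda=n/k,\qquad q=\ceil{\lambda}.
\]
A \emph{tour} is a Hamiltonian cycle on $V$, and $T^*$ is a shortest tour. An \emph{itinerary} of team $u$ is a closed walk made of trips from $u$ back to $u$, each visiting at most $k$ other teams, such that every other team is visited once. Let $\psi_u$ be the minimum length of an itinerary of $u$. The independent lower bound is $\psi=\sum_u\psi_u$. It is valid for seasons of any length. We write $L=\psi/n$.

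\subsection{The Algorithm Framework}
The algorithm handles $k=n-1$ and $4\leq k\leq n-2$. It uses a polynomial-time $\alpha$-approximation algorithm for metric TSP, where $\alpha>1$. Fix a small constant $\eta>0$ and an even integer $p\geq10/\eta+5$.

\medskip
\noindent\textbf{Step~1.} If $n<1/\eta$, find an optimal schedule by enumeration and stop.

\noindent\textbf{Step~2.} Compute the tour of Lemma~\ref{lem:radial} for each team $u$, and the tour of Lemma~\ref{lem:polygon}. Let $T$ be the shortest of them.

\noindent\textbf{Step~3.} Build the schedule CONS$(T,\theta)$ for each $\theta\in\{0,\dots,n-1\}$, and return the cheapest.

\medskip
The running time is polynomial, with an exponent depending on $\eta$. In the analysis we choose $\theta$ uniformly at random, which can only be worse than Step~3.

\subsection{The Construction Algorithm}
\subsubsection{The framework of the construction}
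We use the classical rotation scheme, oriented in the manner of~\cite{IMM}, but with no fixed team. Label the teams by $\Z_n$ in the order of $T$. For an integer $t$, define the \emph{phase} of team $x$ by
\[
\varphi_t(x)=(t-2x)\bmod 2n .
\]
The round $\Gamma_t$ is defined as follows. If $\varphi_t(x)\in\{0,n\}$, then $x$ has a bye. Otherwise $x$ meets $y=t-x=x+\varphi_t(x)$ in $\Z_n$. It plays away if $\varphi_t(x)<n$ and at home if $\varphi_t(x)>n$. This is consistent, because $\varphi_t(y)\equiv-\varphi_t(x)\pmod{2n}$.

Let a bar denote the reversal of all venues. The following properties are immediate.
\begin{itemize}
\item In any $n$ consecutive rounds, every two teams meet once and every team has one bye. Moreover, $\Gamma_{t+n}=\overline{\Gamma_t}$.
\item In rounds $2x+1,\dots,2x+n-1$ modulo $2n$, team $x$ visits $x+1,\dots,x+n-1$ in this order. All its other games are at home.
\item A team changes between home and away exactly at its byes. It meets $x-1$ just before a bye and $x+1$ just after it, where $x$ is its label.
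\end{itemize}

If $k=n-1$, then CONS$(T,\theta)$ is simply $\Gamma_\theta\cdot\Gamma_{\theta+1}\cdots\Gamma_{\theta+2n-1}$.

\subsubsection{The details of the construction}
Now let $4\leq k\leq n-2$. Then $n\geq6$ and $q\leq\ceil{n/4}\leq n/3$. So we can split $\Gamma_\theta\cdots\Gamma_{\theta+n-1}$ into $q$ consecutive \emph{windows} $W_1,\dots,W_q$, each having between $3$ and $k$ rounds. We reverse the venues of the games selected by the following two rules. A game selected by both rules is reversed once.

\textbf{Rule 1.} If team $x$ has its bye in the last round of a window, select its game in the preceding round.

\textbf{Rule 2.} If team $x$ has its bye in the first round of a window, select its game in the following round.

Every selected game is between two neighbors on $T$. With the windows so modified, CONS$(T,\theta)$ is
\[
W_1\cdot\overline{W_1}\cdot W_2\cdot\overline{W_2}\cdots W_q\cdot\overline{W_q}.
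\]

\subsubsection{The feasibility of the construction}
\begin{lemma}\label{lem:switch}
Let $4\leq k\leq n-2$ and $1\leq j<q$. For every team, its last game in $W_j$ and its first game in $W_{j+1}$ are both at home or both away.
\end{lemma}
\begin{proof}
Let $t$ be the last round of $W_j$. Windows have at least three rounds, so no game in round $t$ or $t+1$ is reversed. This proves the claim for a team that plays in both rounds. If a team has its bye in round $t$, its games in rounds $t-1$ and $t+1$ were originally of opposite kinds, and only the first is reversed. If its bye is in round $t+1$, its games in rounds $t$ and $t+2$ were of opposite kinds, and only the second is reversed.
\end{proof}

\begin{theorem}
If $k=n-1$ or $4\leq k\leq n-2$, then \textup{CONS}$(T,\theta)$ is feasible for \textup{\TTPp-$k$}.
\end{theorem}
\begin{proof}
The schedule has $2n$ rounds and contains every game once. If $k=n-1$, the bounded-by-$k$ rule is vacuous. Each team meets its opponents in cyclic order, so the no-repeat rule holds.

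Let $k\leq n-2$, and fix a team. In $W_j\cdot\overline{W_j}$, its home/away pattern is a word $w$ followed by the complementary word, where $2\leq|w|\leq k$. Letters at distance $|w|$ differ, so no run is longer than $k$. By Lemma~\ref{lem:switch}, no run continues from $\overline{W_j}$ into $W_{j+1}$. The opponents in $W_j\cdot\overline{W_j}$ form a list of at least two distinct teams, repeated twice, and different windows have different opponents. Hence the no-repeat rule holds as well.
\end{proof}

\section{Analyzing the Approximation Quality}\label{sec:analysis}
A \emph{$p$-gon} in a closed walk is a sequence $P=(v_1,\dots,v_p)$ of stops of the walk, taken in their cyclic order. A stop may be repeated. Its length is $d(P)=\sum_i d(v_i,v_{i+1})$, where $v_{p+1}=v_1$. This is at most the length of the walk. We first show that tours and itineraries contain long $p$-gons. We then show that a long $p$-gon lets us compute a short tour.

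\subsection{Some Bounds}
\begin{lemma}\label{lem:sample}
For every even $p$, the tour $T^*$ contains a $p$-gon of length at least $4(1-1/p)\mu$.
\end{lemma}
\begin{proof}
Choose $p$ teams independently and uniformly, and order them along $T^*$ to form a $p$-gon $P$. For $1\leq g<p$, the triangle inequality gives $\sum_i d(v_i,v_{i+g})\leq\min\{g,p-g\}\,d(P)$. Summing over $g$ gives $\sum_{i\neq j}d(v_i,v_j)\leq(p^2/4)\,d(P)$. The left side has expectation $p(p-1)\mu$.
\end{proof}

\begin{lemma}[\cite{WN,IMM}]\label{lem:known}
$4\mu\leq d(T^*)\leq L$ and $2\lambda\mu\leq L$.
\end{lemma}

These bounds hold for either parity of $n$. The first follows from Lemma~\ref{lem:sample} as $p\to\infty$, and the second by shortcutting an itinerary. For the third, a trip of $u$ is at least twice as long as the distance from $u$ to any of its hosts, so $\psi_u\geq 2s(u)/k$.

Our schedule will pay for $q$ windows, while the last bound only accounts for $\lambda$ of them. The next lemma recovers half of the difference by considering two teams at once. The change of coordinates in its proof is the standard one from the theory of two-commodity flows~\cite{Hu}.

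\begin{lemma}\label{lem:pair}
Suppose that $p\geq10\lambda+5$. Then every team $u$ has a $p$-gon $P_u$ in an optimal itinerary such that $\frac1n\sum_u d(P_u)\geq(q+\lambda)\mu$.
\end{lemma}
\begin{proof}
Two trips with at most $k/2$ hosts each can be merged at no extra cost. So each team $u$ has an optimal itinerary with at most $2\lambda+1$ trips. Let $P_u$ be a longest $p$-gon in it.

Fix teams $u$ and $v$, possibly equal, and define
\[
g(x)=\tfrac12\bigl(d(u,x)+d(v,x)\bigr),\qquad h(x)=\tfrac12\bigl(d(u,x)-d(v,x)\bigr).
\]
For all teams $x,y$,
\begin{equation}\label{eq:embed}
|g(x)-g(y)|+|h(x)-h(y)|=\max_{z\in\{u,v\}}|d(z,x)-d(z,y)|\leq d(x,y),
\end{equation}
with equality when $x\in\{u,v\}$. Consider the cuts $S$ of the forms $\{x:g(x)\leq c\}$ and $\{x:h(x)\leq c\}$, each family with Lebesgue measure on $c$. The left side of~\eqref{eq:embed} is the measure of the cuts separating $x$ from $y$. Let $a_u(S)$ be the number of teams that $S$ separates from $u$. Then $\int a_u=s(u)$, and similarly $\int a_v=s(v)$.

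On each trip of $u$, mark its start and four stops at which $g$ and $h$ attain their extreme values on the trip. This marks at most $p$ stops. At least $\ceil{a_u(S)/k}$ trips cross $S$, and the marked polygon crosses $S$ at least twice for each of them. Hence $d(P_u)\geq2\int\ceil{a_u/k}$, and the same holds for $v$.

If $S$ separates $u$ from $v$, then $a_u(S)+a_v(S)=n$, so the two ceilings sum to at least $q$. These cuts have measure $d(u,v)$. Therefore
\[
d(P_u)+d(P_v)\geq\frac{2}{k}\bigl(s(u)+s(v)\bigr)+2(q-\lambda)\,d(u,v).
\]
Averaging over all $n^2$ ordered pairs gives $\frac2n\sum_u d(P_u)\geq4\lambda\mu+2(q-\lambda)\mu$.
\end{proof}

\subsection{The Tours}
When $\lambda$ is large, we use the matroid-parity tour of Zhao and Xiao. A proof of the following form is given in Appendix~\ref{app}.

\begin{lemma}[cf.~\cite{ZXvrp}]\label{lem:radial}
For each team $u$, a tour of length at most $2\psi_u-2s(u)/k$ can be computed in polynomial time.
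\end{lemma}

When $\lambda$ is bounded, we build on the work of Traub, Vygen and Zenklusen~\cite{TVZ}. A \emph{subproblem} consists of sets $O\subseteq I\subseteq U\subseteq V$, with $I\neq\emptyset$ and $|O|$ even, and a partition $\mathcal C$ of $I$. The set $I$ is its \emph{interface}. A \emph{solution} is a multiset $R$ of edges inside $U$ such that the vertices of odd degree are exactly those of $O$, every component of $(U,R)$ meets $I$, and each part of $\mathcal C$ lies in one component. This is the $\Phi$-TSP of~\cite{TVZ}.

\begin{lemma}[\cite{TVZ}]\label{lem:tvz}
Suppose that metric TSP has a polynomial-time $\alpha$-approximation algorithm, where $\alpha>1$. For all constants $\beta>\alpha$ and $b$, subproblems with $|I|\leq b$ have a polynomial-time $\beta$-approximation algorithm.
\end{lemma}

Fix an integer $K$. A \emph{threshold set} of a function $f$ on $V$ is a set $\{x\in U:f(x)\leq c\}$. It is \emph{light} for $R$ if at most $K$ edges of $R$ leave it. Let $R^f$ consist of the edges of $R$ that leave some light threshold set. Parallel edges are treated as distinct.

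The dynamic program of~\cite{TVZ}, which goes back to~\cite{Blum}, guesses the edges in the light cuts of one laminar family. We need several families that cross each other, and we handle them by nesting the program.

\begin{lemma}\label{lem:dp}
Fix constants $\beta>\alpha$, $b$, $K$ and $r$. Given functions $f_1,\dots,f_r$ and a subproblem with $|I|\leq b$, we can compute in polynomial time a solution $F$ such that, for every solution $R$,
\[
d(F)\leq\beta\,d(R)-(\beta-1)\,d\bigl(R^{f_1}\cup\dots\cup R^{f_r}\bigr).
\]
\end{lemma}
\begin{proof}
A solution $R$ \emph{induces} a subproblem on each nonempty $U'\subseteq U$. Its interface consists of the vertices of $U'$ that lie in $I$ or meet an edge of $R$ leaving $U'$. Its odd vertices are those of the restriction $R[U']$, and its partition is given by the components of $R[U']$. Then $R[U']$ solves the induced subproblem. Replacing $R[U']$ by any other solution of it preserves all parities and all required connections, so the result still solves the original subproblem.

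We use induction on $r$, for all $b$ simultaneously. The case $r=0$ is Lemma~\ref{lem:tvz}. For $r\geq1$, we process the threshold sets $S$ of $f_r$ in increasing order. For each subproblem on $S$ with an interface of size at most $b+K$, we store the shortest candidate that solves it, if there is one. For $S=\emptyset$ we store the empty set. A \emph{candidate} is a union of
\begin{itemize}
\item a stored solution on a threshold set $S'\subsetneq S$;
\item at most $K$ edges between $S'$ and $S\setminus S'$; and
\item the output of the algorithm for $f_1,\dots,f_{r-1}$ on a subproblem on $S\setminus S'$ with an interface of size at most $b+2K$.
\end{itemize}
There are polynomially many entries and candidates. We return the shortest stored solution on $U$ that solves the given subproblem.

Fix a solution $R$. Let $\emptyset=S_0\subsetneq\dots\subsetneq S_\ell=U$ be its light threshold sets for $f_r$. Put $U_i=S_i\setminus S_{i-1}$ and $R_i=R[U_i]$. The edges of $R$ between different layers $U_i$ are exactly those of $R^{f_r}$. The subproblems induced by $R$ on $S_i$ and on $U_i$ have interfaces of size at most $b+K$ and $b+2K$, respectively. Let $F_i$ be the recursive output for the latter.

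Take any solution of the subproblem induced on $S_{i-1}$, add the edges of $R$ between $S_{i-1}$ and $U_i$, and add $F_i$. By the replacement property, applied to $R[S_i]$, this solves the subproblem induced on $S_i$. Induction on $i$ therefore gives
\[
d(F)\leq d(R^{f_r})+\sum_i d(F_i).
\]
Let $X=R^{f_1}\cup\dots\cup R^{f_{r-1}}$. A threshold that is light for $R$ is also light for $R_i$. So the induction hypothesis gives $d(F_i)\leq\beta\,d(R_i)-(\beta-1)\,d(R_i\cap X)$. Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:polygon}
For constants $p$ and $\eta>0$, we can compute in polynomial time a tour $T$ such that
\[
d(T)\leq(\alpha+\eta)\,d(H)-(\alpha-1)\,d(P)
\]
for every closed walk $H$ visiting all teams and every $p$-gon $P$ in $H$.
\end{lemma}
\begin{proof}
Let $\beta=\alpha+\eta/2$ and $K=\ceil{2p(\beta-1)/\eta}$. For each $(v_1,\dots,v_p)\in V^p$, apply Lemma~\ref{lem:dp} with $f_i=d(v_i,\cdot)$, $U=V$, $I=\{v_1\}$ and $O=\emptyset$. The output is a connected Eulerian spanning multigraph, which we shortcut to a tour. Return the shortest tour found.

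Consider the iteration with $(v_1,\dots,v_p)=P$, and let $R$ be the edge multiset of $H$. An edge $xy$ leaves $\{f_i\leq c\}$ for a set of values $c$ of measure $|f_i(x)-f_i(y)|\leq d(x,y)$. Hence the values $c$ that are not light have measure at most $d(H)/K$. The part of $H$ from $v_i$ to $v_{i+1}$ leaves $\{f_i\leq c\}$ for every $0\leq c<d(v_i,v_{i+1})$. So its edges in $R^{f_i}$ have total length at least $d(v_i,v_{i+1})-d(H)/K$. The $p$ parts are disjoint submultisets of $R$, and thus
\[
d(T)\leq\beta\,d(H)-(\beta-1)\Bigl(d(P)-\frac{p\,d(H)}{K}\Bigr)\leq(\alpha+\eta)\,d(H)-(\alpha-1)\,d(P).\qedhere
\]
\end{proof}

\subsection{The Cost of the Schedule}
As in~\cite{IMM,ZX5}, we average over the rotations of the schedule.

\begin{lemma}\label{lem:cost}
The expected cost of \textup{CONS}$(T,\theta)$ is at most $n(d(T)+\mu)$ if $k=n-1$, and at most $n(d(T)+2q\mu)+8d(T)$ if $4\leq k\leq n-2$.
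\end{lemma}
\begin{proof}
First ignore Rules 1 and 2. Regard the schedule as a single \emph{block} if $k=n-1$, and as the $2q$ blocks $W_j,\overline{W_j}$ otherwise. Each block is a sequence of consecutive rounds $\Gamma_t$, and the blocks cover each residue $t$ modulo $2n$ once. Send all teams home between blocks. By the triangle inequality, this does not lower the cost.

Every trip of team $x$ now follows $T$. It begins with the edge from $x$ to $x+1$, unless it begins in the first round of a block. It ends with the edge from $x-1$ to $x$, unless it ends in the last round of a block. Apart from these exceptional legs, $x$ uses each edge of $T$ at most once. Let $d(\Gamma_t)$ be the sum of the distances between the opponents in round $t$. The cost is then at most
\begin{equation}\label{eq:cost}
n\,d(T)+\sum_{\text{blocks}}\bigl(d(\text{first round})+d(\text{last round})\bigr).
\end{equation}
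Any $n$ consecutive rounds contain each pair of teams once. So for uniform $\theta$, each round in~\eqref{eq:cost} contributes $\Delta/(2n)=n\mu/2$ in expectation.

Finally, reversing a selected game between $x$ and $x+1$ changes the venues of their two games. Each change lengthens the walk of each of the two teams by at most $2d(x,x+1)$. Distinct selected games correspond to distinct edges of $T$, so the rules add at most $8d(T)$.
\end{proof}

\subsection{The Approximation Ratio}
\begin{theorem}\label{thm:tsp}
Let $\varepsilon>0$ be a constant.
\begin{enumerate}
\item A polynomial-time $\alpha$-approximation algorithm for metric TSP, with $\alpha>1$, gives a polynomial-time $(\max\{\alpha,5/4\}+\varepsilon)$-approximation algorithm for \textup{\TTPp-$(n-1)$}.
\item A polynomial-time $\rho$-approximation algorithm for \textup{\TTPp-$(n-1)$}, even for just one parity of $n$, gives a polynomial-time $(\rho+\varepsilon)$-approximation algorithm for metric TSP.
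\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:sample} and~\ref{lem:polygon}, together with $4\mu\leq d(T^*)$ and $1/p\leq\eta$, give
\begin{equation}\label{eq:tour}
d(T)\leq\alpha(1+\eta)\,d(T^*)-4(\alpha-1)\mu .
\end{equation}
By Lemma~\ref{lem:cost}, the cost per team is at most $\alpha(1+\eta)\,d(T^*)+(5-4\alpha)\mu$. The last term is nonpositive if $\alpha\geq5/4$, and at most $(5/4-\alpha)\,d(T^*)$ otherwise. Since $d(T^*)\leq L$, the first claim follows with $\eta=\varepsilon/\alpha$.

For the second claim, take a TSP instance on $N$ points. Add copies of one point until there are $n\geq\rho N/\varepsilon$ teams, with $n$ of the desired parity. At most $2Nn$ ordered pairs have positive distance, and each distance is at most $d(T^*)/2$. Hence $n\mu\leq N d(T^*)$, and Lemma~\ref{lem:cost} shows that the optimum is at most $(n+N)\,d(T^*)$. In a $\rho$-approximate schedule, some team travels at most $\rho(1+N/n)\,d(T^*)\leq(\rho+\varepsilon)\,d(T^*)$. We shortcut its walk to a tour.
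\end{proof}

Metric TSP has a deterministic approximation ratio strictly below $3/2$~\cite{KKO}, and so \TTPp-$(n-1)$ has one too.

\begin{theorem}\label{thm:allk}
For every constant $\varepsilon>0$, \textup{\TTPp-$k$} with $4\leq k\leq n-1$ has a polynomial-time algorithm with approximation ratio
\[
2+\frac{q-\lambda}{q+\lambda}+\varepsilon ,
\]
and with ratio $2+\varepsilon$ if $k\geq n/2$. In particular, the ratio is at most $11/5+\varepsilon$ for all such $k$.
\end{theorem}
\begin{proof}
We use $\alpha=3/2$~\cite{Chr,Ser}. By Theorem~\ref{thm:tsp}, we may assume that $k\leq n-2$. Averaging Lemma~\ref{lem:radial} over $u$ gives
\begin{equation}\label{eq:radial}
d(T)\leq2L-2\lambda\mu .
\end{equation}
After Step~1 we have $n\geq1/\eta$. So by Lemma~\ref{lem:cost}, the cost per team is at most $d(T)+2q\mu+16\eta L$.

\textbf{Case~1: $\lambda>1/\eta$.} By~\eqref{eq:radial} and Lemma~\ref{lem:known}, we have $d(T)+2q\mu\leq2L+2\mu\leq(2+\eta)L$.

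\textbf{Case~2: $\lambda\leq1/\eta$.} Let $\Lambda$ be the average length of the polygons in Lemma~\ref{lem:pair}, so that $(q+\lambda)\mu\leq\Lambda\leq L$. Applying Lemma~\ref{lem:polygon} to each itinerary and averaging gives $d(T)\leq(3/2+\eta)L-\Lambda/2$. Hence
\[
d(T)+2q\mu\leq\Bigl(\frac32+\eta\Bigr)L+\Bigl(\frac{2q}{q+\lambda}-\frac12\Bigr)\Lambda\leq\Bigl(2+\frac{q-\lambda}{q+\lambda}+\eta\Bigr)L .
\]

If $k\geq n/2$, then $q=2$, and~\eqref{eq:tour} gives
\[
d(T)+4\mu\leq\tfrac32(1+\eta)\,d(T^*)+2\mu\leq(2+2\eta)L .
\]
If $k<n/2$, then $q\geq3$ and $(q-\lambda)/(q+\lambda)<1/(2q-1)\leq1/5$. Taking $\eta=\varepsilon/18$ proves all the claims.
\end{proof}

\section{The Lower Bound without Byes}\label{sec:lower}
In the \emph{circular instance}, the teams are the vertices of a cycle with $n$ edges of unit length, and distances are measured along the cycle. For $k=n-1$ we have $\psi=n^2$.

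Let $n$ be even, and fix any double round-robin on $2n-2$ days. We use neither the no-repeat rule nor the bounded-by-$k$ rule. Route each move between distinct venues along a shortest arc. Let $c_x$ be the length of the closed walk of team $x$, and let $C=\sum_x c_x$.

A \emph{night} is the time between two consecutive days, so there are $2n-3$ nights. If some edge is not crossed during a night, the crossed edges form vertex-disjoint maximal paths. We call them the \emph{segments} of that night. A night during which all edges are crossed has no segments. Let $\sigma$ be the total number of segments over all nights.

We show that a cheap schedule needs many segments, and that almost every segment requires a detour by some team.

\begin{lemma}\label{lem:night}
$C\geq(2n-3)n-2\sigma$.
\end{lemma}
\begin{proof}
On each day, a venue holds zero or two teams. Hence in each night an even number of moves start or end there. A move passing through the venue crosses both edges incident to it. So all edges of the cycle are crossed the same number of times modulo $2$ during the night.

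If all edges are crossed, the night costs at least $n$. Otherwise every crossed edge is crossed at least twice. The $n/2$ visitors of the preceding day all move, and they start at distinct venues. If the night has $j$ segments, these contain at least $n/2$ vertices and thus at least $n/2-j$ edges. So the night costs at least $n-2j$.
\end{proof}

Say that two teams \emph{pass} each other at an edge $e$ if they cross $e$ in opposite directions during the same night, and neither crosses $e$ at any other time in the season.

\begin{lemma}\label{lem:pass}
Suppose that teams $x$ and $y$ pass each other at $e$.
\begin{enumerate}
\item Let $A$ be the arc between $x$ and $y$ that avoids $e$. One of the two teams crosses every edge of $A$ at least three times.
\item The two teams do not pass each other during any other night.
\end{enumerate}
\end{lemma}
\begin{proof}
Deleting $e$ turns the cycle into a path. Read the season cyclically, starting from the crossing of $e$. One team then walks from the left end of the path to the right end, and the other from the right end to the left end. They play each other at both ends of $A$, so they visit these two venues in the same order. For one of them, this order is opposite to its overall direction. That team crosses each edge of $A$ at least once backward, and therefore at least twice forward.

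Suppose that they also pass each other at an edge $e'$ during another night. Then $e'\neq e$, and deleting both edges leaves two arcs. Both teams change arcs during these two nights and at no other time. They cross $e$ in opposite directions, so they are in different arcs on every day. They then never play each other, a contradiction.
\end{proof}

\begin{lemma}\label{lem:segments}
$\sigma\leq C-n^2+n+2\sqrt{2nC}$.
\end{lemma}
\begin{proof}
Let $v$ be an end vertex of a segment, and let $e$ be the edge of the segment at $v$. At least two moves cross $e$ during that night. Each of them starts or ends at $v$, since the other edge at $v$ is not crossed.

Call this end \emph{domestic} if one of these moves is made by team $v$ itself. Otherwise the moves are made by visitors of $v$. At most one visitor leaves and at most one arrives, so there are exactly two moves, in opposite directions. Call the end \emph{clean} if these two teams pass each other at $e$. Call it \emph{dirty} in the remaining case, in which one of them crosses $e$ more than once in the season.

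\textbf{Domestic ends.} Suppose that team $x$ makes $r_x$ trips. Their first hosts are distinct, and at most two venues lie at any given distance from $x$. So $c_x\geq2\sum_{i=1}^{r_x}\ceil{i/2}\geq r_x^2/2$. Each trip accounts for at most two domestic ends. By the Cauchy--Schwarz inequality, at most $2\sum_x\sqrt{2c_x}\leq2\sqrt{2nC}$ segments have a domestic end.

\textbf{The other segments.} Each remaining segment has a clean end or two dirty ends. In the first case, choose a clean end and charge $1$ to a team given by Lemma~\ref{lem:pass}(1). In the second case, charge $1/2$ at each end to a team that makes this end dirty. It suffices to show that each team $x$ is charged at most $c_x-n+1$.

Team $x$ arrives once at each venue $v\neq x$ and leaves it once. So the dirty ends at $v$ charge it at most $1$ in total. Let $M_x$ be the set of edges that $x$ crosses more than once. A dirty end can charge $x$ only at a venue incident to $M_x$.

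\textbf{Case~1: $x$ crosses no edge exactly once.} The team visits all venues, so it crosses at least $n-1$ edges, and $c_x\geq2n-2$. It receives no charge from clean ends, and at most $n-1\leq c_x-n+1$ from dirty ends.

\textbf{Case~2: $x$ crosses some edge exactly once.} Its walk is closed, so it crosses every edge an odd number of times. Hence $c_x\geq n+2|M_x|$. The set $M_x$ splits into maximal paths. Let $j_0$ be the number of edges of the path containing the venue $x$, with $j_0=0$ if there is none.

When a clean end charges $x$, the other team has its venue on this path, by Lemma~\ref{lem:pass}(1). The move of $x$ in one night lies in a single segment, so by Lemma~\ref{lem:pass}(2) different segments involve different other teams. Thus clean ends charge $x$ at most $j_0$. Dirty ends on this path also charge it at most $j_0$, because the path has $j_0$ vertices other than $x$. On any other path of $M_x$, with $j\geq1$ edges, dirty ends charge it at most $j+1\leq2j$. The total charge is at most $2|M_x|\leq c_x-n$.
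\end{proof}

\begin{theorem}\label{thm:lower}
For even $n\geq4$, every double round-robin on $2n-2$ days for the circular instance costs at least $\frac43n^2-4n^{3/2}$.
\end{theorem}
\begin{proof}
We may assume that $C\leq\frac43n^2$, so that $\sqrt{2nC}\leq2n^{3/2}$. Lemmas~\ref{lem:night} and~\ref{lem:segments} give
\[
3C\geq4n^2-5n-4\sqrt{2nC}\geq4n^2-12n^{3/2}.\qedhere
\]
\end{proof}

Consequently, no analysis against the independent lower bound can prove a ratio below $4/3$ for unconstrained TTP, even for large $n$ and with an optimal tour given. The gap is not confined to $k=n-1$. If $k=n-1-r$ with $r\leq k$, a team can visit its $r$ nearest clockwise neighbors on one trip and all other teams on a second trip. So $\psi\leq n(n+2r)$, and a constant gap remains for large $n$ whenever $k\geq(5/6+\delta)n$ with $\delta>0$ fixed.

\begin{corollary}\label{cor:gap}
For the unconstrained circular instance with even $n$, each of the following changes reduces the optimal cost by a fraction of at least $1/16-o(1)$:
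\begin{enumerate}
\item extending the season by two days;
\item adding one team at an existing venue, and playing the shortest possible unconstrained season for the $n+1$ teams.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:known} and~\ref{lem:cost}, every unconstrained instance of \TTPp\ has a schedule of cost at most $\frac54d(T^*)$ per team. Here $d(T^*)=n$, so the two new optima are at most $\frac54n^2$ and $\frac54n(n+1)$. Compare these values with Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
When trips may be long, requiring every team to play on every day can raise the optimal travel by a constant factor. With two byes per team, the unconstrained problem can be approximated as well as metric TSP down to the ratio $5/4$, and every $k\geq4$ admits a ratio of $11/5+\varepsilon$.

Several questions remain. The asymptotic optimum of the unconstrained circular instance without byes lies between $\frac43n^2$ and the bound $\frac94n^2$ of~\cite{IMM}. With two byes, we do not know whether $\frac54n^2$ is optimal, or whether the ratio $2+\varepsilon$ can be reached for all $k$. Finally, a version of the parity bound for general metrics could lead to approximation ratios for $2n-2$ days that the independent lower bound cannot certify.

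\appendix
\section{The Proof of Lemma~\ref{lem:radial}}\label{app}
In weighted graphic matroid parity, the edges of a multigraph are partitioned into pairs with rational weights. The task is to choose a minimum-weight set of pairs whose union is a forest. This can be done in polynomial time~\cite{IK}.

We use two vertex-disjoint graphs: $G_1$ on a copy of $V$, and $G_2$ on a copy of $V\setminus\{u\}$ together with a new vertex $z$. For distinct $x,y\in V\setminus\{u\}$, create the following pairs, using parallel edges where necessary:
\begin{enumerate}
\item[(a)] the edge $xy$ in $G_1$ and the edge $xy$ in $G_2$, with weight $2d(x,y)$;
\item[(b)] the edge $ux$ in $G_1$ and a new isolated edge, with weight $2d(u,x)$;
\item[(c)] the edges $xz$ and $yz$ in $G_2$, with weight $d(x,y)-d(u,x)-d(u,y)$.
\end{enumerate}
Find a minimum-weight feasible set of pairs whose edges in $G_1$ form a spanning tree $F$. The spanning condition is enforced by subtracting a large constant from the weights of types (a) and (b).

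Since the chosen edges in $G_2$ form a forest, each component of $F-u$ meets at most one edge to $z$. So for each chosen pair of type (c), the edge $xy$ and the tree paths from $x$ and $y$ to $u$ form a cycle, and these cycles are edge-disjoint. Take each cycle once and every other edge of $F$ twice. The result is connected, spanning and Eulerian. The two tree paths have lengths at least $d(u,x)$ and $d(u,y)$, so its length is at most the weight of the chosen pairs. We shortcut it to a tour.

It remains to obtain a feasible set of small weight from an optimal itinerary of $u$. Consider a trip of length $\ell$, and let $x$ be its host farthest from $u$. If $x$ is the only host, take the pair of type (b) for $x$, whose weight is $2\ell-2d(u,x)$. Otherwise, let $y$ be a host next to $x$ on the trip. Take the pair of type (c) for $xy$, and pairs of types (a) and (b) for the other edges of the trip. Their weight is
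\[
2\ell-d(x,y)-d(u,x)-d(u,y)\leq2\ell-2d(u,x).
\]
Over all trips, these pairs are feasible and give a spanning tree of $G_1$. Each trip has at most $k$ hosts, so the distances $d(u,x)$ sum to at least $s(u)/k$. The total weight is therefore at most $2\psi_u-2s(u)/k$.\qed

\end{document}
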